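# Vanishing Extrapolation with Few Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Value Regression (KVR) relies on ridge regression with random Fourier features making small predictions far from the data. Its guarantee has the form $C_1m_k(x)+C_2l^{-1/2}$, where $m_k$ is the kernel similarity to the data and $l$ is the number of frequencies. With $N$ samples and ridge $\lambda$, the best constant available from earlier work makes this informative only for $l\gtrsim N/\lambda$. We show that every bound of this form must have $C_2\gtrsim\sqrt N$ in the worst case, and we prove a bound that escapes the obstruction. For every decaying shift-invariant kernel, its finite-feature term is an absolute multiple of $\|w\|/\sqrt l$ at fixed confidence, where $w$ is the fitted weight vector. For the standard kernels, the decay term is $\|w\|\sqrt{D/t}$ at distance $t$, up to an arbitrarily small tolerance. Here $D$ is the data diameter plus a term logarithmic in $N/\lambda$ and the inverse tolerance. Lower bounds show that each term is needed. The result extends to all queries simultaneously, to ridgeless gradient descent, and to linear Bellman fixed points.

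## 1 Introduction

An offline reinforcement learning agent can exploit a critic that assigns large values to unsupported actions. Lee et al. [1] counter this with an output layer of random Fourier features (RFF) [2]. Their main theorem states that, with high probability, the RFF version of kernel ridge regression (KRR) satisfies

$$|\hat f_l(x)|\le C_1m_k(x)+C_2l^{-1/2}\tag{1}$$

on any compact set containing the data.

The proof compares $\hat f_l$ with exact KRR, so it needs many features. A perturbation bound of Sutherland and Schneider [3] gives a smaller $C_2$, but it improves on the trivial estimate $|\hat f_l|\le\|w\|$ only if $l\gtrsim N/\lambda$. KVR is run with 1024 frequencies, far more samples than that, and no ridge.

We therefore ask: *do predictions still vanish when there are too few features to approximate the kernel matrix?* We prove that they do. As a function of one frequency, the weight vector is close to a rational function of low degree, while the feature at a distant query oscillates rapidly. The two are unlikely to align, although every weight depends on every frequency. We make three contributions.

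- **A bound for every number of features.** Theorem 1 removes a factor $\sqrt{N/\lambda}$ from the best earlier finite-feature term. It covers all of $\mathbb R^d$ and needs no spectral moment assumption.
- **Ridgeless and bootstrapped training.** Corollary 1 treats finite-step gradient descent and least-squares temporal-difference learning.
- **Lower bounds.** Theorem 1 replaces $m_k$ by a different decay profile. Proposition 1 shows that a replacement is unavoidable, and Section 4 shows that each term of the new bound is needed.

The table compares the bounds up to constants. In it, $u$ is the logarithmic confidence and covering factor.

| Bound | Coefficient of $\sqrt{u/l}$ | Features needed to beat $\lVert w\rVert$ far from the data |
|---|---|---|
| Lee et al. [1] | $(N^2/\lambda^2+N/\lambda)\lVert y\rVert$ | at least $uN^4/\lambda^3$ |
| From [3, Proposition 9] | $\sqrt N\lVert y\rVert/\lambda$ | at least $uN/\lambda$ |
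| Theorem 1 | $\lVert w\rVert\le\lVert y\rVert/(2\sqrt\lambda)$ | $u$ |

## 2 Preliminaries

**Data and kernel.** The dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times\mathbb R$ is fixed, and its inputs have diameter $r$. The kernel $k(x,x')=\kappa(x-x')$ is real, continuous and positive definite, with $\kappa(0)=1$ and $\kappa\to0$ at infinity. Put
$$m_k(x)=\max_i|k(x,x_i)|,\qquad d_{\mathcal D}(x)=\min_i\|x-x_i\|.$$
Unmarked norms are Euclidean or spectral. The letter $C$ denotes an absolute constant.

**Random Fourier features.** Let $\xi_1,\dots,\xi_l$ be independent samples from the spectral measure $\nu$ of $\kappa$. Set
$$\phi(x)=l^{-1/2}\big(\cos\xi_j^\top x,\ \sin\xi_j^\top x\big)_{j\le l},$$
and let $\Phi\in\mathbb R^{N\times2l}$ have rows $\phi(x_i)^\top$. The RFF-KRR predictor is
$$\hat f_l(x)=w^\top\phi(x),\qquad w=(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top y.$$
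Since $\|\phi(x)\|=1$, we always have $|\hat f_l(x)|\le\|w\|\le\|y\|/(2\sqrt\lambda)$.

**Kernel scale.** Suppose that $\nu$ has a lower semicontinuous density $p$. For a unit vector $v$, define
$$V_v=\int_{v^\perp}\int_0^\infty\#\big\{\text{components of }\{s\in\mathbb R:p(\zeta+sv)>h\}\big\}\,dh\,d\zeta,\qquad V=\sup_vV_v.$$
If there is no such density, put $V=\infty$. For $p\in C^1$, Banach's indicatrix formula gives $V_v\le\frac12\int|\partial_vp|$.

All three kernels of [1] have finite $V$. At bandwidth $\beta$, the Gaussian kernel has $V=\beta/\sqrt{2\pi}$, the Laplacian kernel has $V\le\beta/\sqrt8$, and the Sinc kernel has $V_v=\beta\|v\|_1/2$. The second-moment assumption in [1] excludes the Laplacian kernel.

## 3 Vanishing Without Kernel Approximation

We first give the probabilistic lemma and the main theorem. We then turn to other training rules, and finish with an example showing why $m_k$ must be replaced.

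### 3.1 Theoretical Analysis and Guarantees

The basic tool is a tail bound for trigonometric sums whose coefficients depend on the same random variables as their phases.

**Lemma 1.** *Let $t$ be uniform on $[0,1]^m$, let $n_j,D_j$ be positive integers, and let $\theta_j\in\mathbb R$. Put*
$$\sigma(t)=\big(\cos(2\pi n_jt_j+\theta_j),\ \sin(2\pi n_jt_j+\theta_j)\big)_{j\le m}.$$
*Let $W:\mathbb R^m\to\mathbb R^{2m}$ be a polynomial map of degree at most $D_j$ in $t_j$. Set $S=\langle W(t),\sigma(t)\rangle/\|W(t)\|$, with $0/0=0$. If $\sum_jD_j/n_j\le1/18$, then*
$$\mathbb E\exp(\pi S^2/16)\le6.$$

Only degrees enter the hypothesis. The direction of $W$ may have an arbitrarily large Lipschitz constant, which allows us to treat ill-conditioned regression problems.

**Theorem 1 (Vanishing bound for any number of features).** *Let $\lambda>0$ and $\eta\in(0,1]$. There is a non-increasing function $\psi$ on $(0,\infty)$, depending only on $k$, $r$, $N/\lambda$ and $\eta$, with $\psi(t)\to0$ as $t\to\infty$, such that the following hold for every $l\ge1$.*

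*(i) For each $x$ with $d_{\mathcal D}(x)>0$ and each $u\ge1$, with probability at least $1-e^{-u}$,*
$$|\hat f_l(x)|\le C\|w\|\sqrt{u\Big(\frac1l+\psi(d_{\mathcal D}(x))\Big)}+\eta\|y\|_\infty.\tag{2}$$

*(ii) Let $\delta\in(0,1)$, and let $\Xi>0$ satisfy $\mathbb P(l^{-1}\sum_j\|\xi_j\|^2>\Xi^2)\le\delta/2$. With probability at least $1-\delta$, (2) holds for all such $x$ simultaneously, with*
$$u=d\log(3+\Xi\|x-x_1\|)+\log(1/\delta).$$

*(iii) If $V<\infty$, one may take*
$$\psi(t)=\frac{r+VL}{t},\qquad L=\log\frac{3+N/\lambda}{\eta}.$$

Thus a query at distance $t$ benefits from as much cancellation as $\min\{l,\ t/(r+VL)\}$ independent phases would provide. No relation between $l$, $N$ and $\lambda$ is required. In (iii), a polynomially small tolerance $\eta$ costs only a logarithm. A valid $\Xi$ always exists, and under the assumptions of [1] one can take $\Xi^2=2\mathbb E\|\xi\|^2/\delta$.

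**Directional form.** Suppose that $\|v\|=1$, that $|\langle v,x_i-c\rangle|\le r_v$ for all $i$, and that $X=\langle v,x-c\rangle>0$. The proof gives (i) with $(r_v+V_vL)/X$ in place of $\psi(d_{\mathcal D}(x))$. Only the spread of the data in one direction, such as one action coordinate, needs to be small.

**Neural representations.** The theorem applies to latent inputs $g(x_i)$ for any map $g$ independent of the frequencies. For the networks of [1, Proposition 1], the latent distance to the data is at least $a_gd_{\mathcal D}(x)-b_g$ with $a_g>0$. The bound therefore also decays with distance in the input space.

### 3.2 Ridgeless Training and Bellman Targets

The argument uses only the stability and the algebraic degree of the training rule, so it extends beyond explicit ridge regression.

**Corollary 1 (Other training rules).** *Let $V<\infty$ and $\eta\in(0,1]$. For each rule below, put $\hat f_l=w^\top\phi$. The probability that $\mathcal E$ occurs and (2) fails is at most $e^{-u}$ in the setting of (i), and at most $\delta$ in the setting of (ii).*

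*(a) **Linear fixed points.** Fix $B\in\mathbb R^{N\times N}$ with $\|B\|\le2$, and fix $\lambda\ge0$ and $\mu>0$. Let $A=\Phi^\top B\Phi+\lambda I$ and $w=A^{-1}\Phi^\top y$. Take*
$$\mathcal E=\{\sigma_{\min}(A)\ge\mu\},\qquad\psi(t)=\frac{r+VL}t,\qquad L=\log\frac{3+N/\mu}\eta.$$

*(b) **Gradient descent.** Let $w$ be the result of $T\ge1$ steps of $w\leftarrow w+a\Phi^\top(y-\Phi w)$ from $0$, where $a>0$. Take*
$$\mathcal E=\{a\|\Phi\|^2\le1\},\qquad\psi(t)=\frac{L(r+VL)}t,\qquad L=\log\frac{T(3+aN)}\eta.$$

Part (a) includes least-squares temporal-difference evaluation [4] of a fixed policy. For this, list the current and successor state–action pairs as inputs, take $B=\begin{pmatrix}I&-\gamma I\\0&0\end{pmatrix}$, and let $y$ be the rewards followed by zeros. Part (b) concerns the finite-step ridgeless scheme studied in [1, Appendix B.5]. Its guaranteed vanishing distance grows only polylogarithmically with training time.

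### 3.3 Didactic Example

Take $d=1$ and $p(\xi)=(1+\cos\xi)/(2\pi)$ on $[-\pi,\pi]$. This kernel satisfies all assumptions of [1]. It has $\kappa(\pm1)=1/2$ and $\kappa(n)=0$ for integers $|n|\ge2$. Let $x_i=i$ for $1\le i\le N$, let $y=(1,0,\dots,0)^\top$, and let $\lambda=1$. Then $m_k(-1)=0$, and exact KRR predicts zero at $-1$.

**Proposition 1.** *There are an absolute constant $c>0$ and an integer $M$ such that, for $l=MN$ and all large $N$, we have $\hat f_l(-1)\ge c$ with probability at least $0.9$.*

If (1) holds at this query with probability at least $1/2$, then $C_2\ge c\sqrt{MN}$, whatever $C_1$ is. Yet $\|w\|\le1/2$ here. So the power of $N$ obtained from [3] is optimal for bounds of the form (1), and Theorem 1 would be false with any multiple of $m_k$ as its decay term.

## 4 Research Q&A: Optimality

**Q1. Can the term $\|w\|/\sqrt l$ be reduced?**

**A:** No, and this holds for every nondegenerate dataset.

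**Proposition 2.** *If $w\ne0$ almost surely, then*
$$\liminf_{\|x\|\to\infty}\mathbb P\big(|\hat f_l(x)|>\|w\|/(2\sqrt l)\big)\ge1/12.$$

**Q2. Is the slow decay $\sqrt{r/d_{\mathcal D}(x)}$ real, even for the Gaussian kernel?**

**A:** Yes. With finitely many features, the fit can have echoes at multiples of the data diameter.

**Theorem 2 (Echoes).** *Use the Gaussian or Sinc kernel with bandwidth $1$, and let $R\ge5$ be an integer with $R\equiv1\pmod4$. There are $\lambda,c>0$ and an integer $M$, depending only on $R$ and the kernel family, with the following property. For all large $l$, there are datasets with $N=4Ml$, $d=Ml+1$, $\|y\|_\infty=1$ and arbitrarily large $r$, and queries with $2/R\le r/d_{\mathcal D}(x)\le3/R$, such that*
$$\hat f_l(x)\ge\frac{\|w\|}{4\sqrt R}\ge c\qquad\text{with probability at least }0.9.$$

Take $\eta=c/2$, $l\ge R$ and $r\ge VL$. At fixed confidence, Theorem 1 then bounds this prediction by $C\|w\|/\sqrt R$. The two bounds match up to an absolute constant.

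**Q3. Is the logarithm needed?**

**A:** Yes. It cannot be replaced by $o(\log(N/\lambda))$, as one sees by fixing a large $R$ and letting $X\to\infty$ below.

**Proposition 3.** *Use the one-dimensional Sinc kernel with bandwidth $1$. For integers $R\ge2$ and $X\ge1$, there are a dataset with inputs in $[0,X/R]$ and a ridge with $\log(N/\lambda)\le CX\log R$ such that, almost surely for all large $l$,*
$$\hat f_l(X)\ge0.9\max\{\|w\|,\|y\|_\infty\}>0.$$

## 5 Conclusion and Limitations

Random Fourier feature predictors vanish away from the data without having to approximate exact KRR. Their far-field level is $\|w\|/\sqrt l$. For the standard kernels, the sample size and the ridge affect the distance needed to reach it only logarithmically.

Several limits remain. The frequencies must be independent of the data and the representation, so jointly learned frequencies, encoders and policies are not covered. The bound says nothing about holes inside the convex hull of the data. When $l\gg N/\lambda$ and $\kappa$ decays quickly, (1) can be smaller than (2), and one should use their minimum. Finally, our lower bounds concern fixed confidence, and Theorem 2 uses growing dimension. We do not determine the best decay in fixed dimension.

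# Appendix

## A Related Work

**Comparison with exact KRR.** The proof of (1) in [1] rests on the uniform kernel approximation of [5]. Let $f^\star$ be the exact KRR predictor, $\mathbf K$ the kernel matrix and $k_x=(k(x,x_i))_i$, with hats denoting RFF versions. The argument of [3, Proposition 9] gives
$$|\hat f_l(x)-f^\star(x)|\le\frac{\|y\|}\lambda\|\hat k_x-k_x\|+\frac{\sqrt N\|y\|}{\lambda^2}m_k(x)\|\hat{\mathbf K}-\mathbf K\|.$$
Combined with [5], this yields the second row of our table, the best earlier constant we know for arbitrary queries. Spectral approximation bounds [6, 7] need a number of features that grows with $N/\lambda$ or with the effective dimension. The bounds of [8, 9] average over queries from the training distribution. Among them, [9] obtains a root-mean-square gap of order $\|f^\star\|_{\mathcal H_k}/\sqrt l$ for sufficiently large ridge, an in-distribution counterpart of our finite-feature term.

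**Extrapolation of Fourier models.** Poor behavior of RFF posteriors away from large datasets is known as variance starvation; see [10]. The results of [11, 12] bound the growth of arbitrary Fourier sums outside an interval relative to their size inside it. We instead prove decay for the trained predictor. The second-order term behind Proposition 1 is a train–test covariance of the kind studied in [13].

**Origins of the tools.** Counting grid cells through critical points on coordinate sections goes back to Vitushkin; see [14], and [15] for images of polynomial maps. In Lemma 1 we weight that count through the Kac–Rice formula. The decomposition of a density into uniform pieces is the one used in slice sampling [16]. The rational approximation in Appendix B.4 follows the reciprocal-of-a-partial-sum idea of [17, 18].

## B Proofs and Analysis

### B.1 Detailed Preliminaries

We use four standard results.

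**Kac–Rice formula** [19, Theorems 6.2 and 6.4]. Let $h$ be a smooth Gaussian field on an open set $F\subset\mathbb R^s$. Suppose that $\nabla h(t)$ has a density $p_t$ for every $t$, and that almost surely all critical points are nondegenerate. For continuous $\chi\ge0$,
$$\mathbb E\sum_{\nabla h(t)=0}\chi(h(t))=\int_F\mathbb E\big[\chi(h(t))\,|\det\nabla^2h(t)|\ \big|\ \nabla h(t)=0\big]\,p_t(0)\,dt.$$
Unbounded $\chi$ is covered by monotone convergence.

**Multihomogeneous Bézout bound** [20]. A system of $s$ polynomials in $s$ variables, each of degree at most $d_j$ in variable $j$, has at most $s!\prod_jd_j$ nondegenerate zeros.

**Hypercontractivity** [21, Chapter 5]. If $\gamma\sim N(0,1)$ and $P$ has degree at most $s$, then $\|P(\gamma)\|_{L^4}\le3^{s/2}\|P(\gamma)\|_{L^2}$. By Hölder's inequality, $\|P(\gamma)\|_{L^2}\le3^s\|P(\gamma)\|_{L^1}$.

**Bai–Yin theorem** [22]. Fix an integer $M>1$. Let an $Ml\times l$ matrix have independent entries from a fixed centered law with unit variance and finite fourth moment. As $l\to\infty$, its extreme singular values divided by $\sqrt{Ml}$ converge in probability to $1\pm M^{-1/2}$.

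Also, independent variables $Z_j\in[0,1]$ satisfy $\mathbb Ee^{Z_j}\le e^{2\mathbb EZ_j}$, and hence
$$\mathbb P\Big(\sum_jZ_j>2\sum_j\mathbb EZ_j+2u\Big)\le e^{-2u}.\tag{3}$$

### B.2 Proof of Lemma 1

**Reduction to a Gaussian field.** For $\varepsilon>0$, put
$$W_\varepsilon=(W,\varepsilon,\varepsilon t_1,\dots,\varepsilon t_m),\qquad U=W_\varepsilon/\|W_\varepsilon\|,\qquad S_\varepsilon=\langle W,\sigma\rangle/\|W_\varepsilon\|.$$
The last $m+1$ coordinates show that $W_\varepsilon$ and its $m$ partial derivatives are linearly independent. Hence $\partial_1U,\dots,\partial_mU$ are linearly independent, and they are orthogonal to $U$. Let $g$ be standard Gaussian in $\mathbb R^{3m+1}$, and set $h(t)=\langle g,U(t)\rangle$ and $\Psi(z)=e^{z^2/8}$.

Divide the cube into $\prod_jn_j$ closed cells $Q$ with sides $1/n_j$. Given the cell containing $t$, the vector $\sigma(t)$ consists of $m$ independent uniform points on the circle. The directions $\omega$ of the first $m$ coordinate pairs of $g$ have the same law, and $\mathbb E[g\mid\omega]=\sqrt{\pi/2}\,(\omega,0)$. The map $g\mapsto\Psi(\max_Q|h|)$ is convex. By Jensen's inequality and symmetry,
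$$\mathbb E\big[e^{\pi S_\varepsilon^2/16}\mid t\in Q\big]\le\mathbb E\Psi\big(\max_Q|h|\big)\le2\,\mathbb E\Psi\big(\max_Qh\big).\tag{4}$$

**From cells to critical points.** For $J\subset\{1,\dots,m\}$, a *$J$-section* $F$ is obtained by letting $t_j$ range over $(0,1)$ for $j\in J$ and fixing $t_j\in\{0,1/n_j,\dots,1\}$ for $j\notin J$. There are $\prod_{j\notin J}(n_j+1)$ of them. Write $\operatorname{Cr}(F)=\{t\in F:\nabla_Jh(t)=0\}$.

For $i\notin J$, the pairs $(t,g)$ with $t\in F$, $\nabla_Jh(t)=0$ and $\partial_ih(t)=0$ form a manifold of dimension $3m$. Its projection to $g$-space is null. So, almost surely, $\partial_ih\ne0$ on $\operatorname{Cr}(F)$ for every such $F$ and $i$.

Choose a maximizer $t_Q$ of $h$ on each cell $Q$, and let $J$ index its coordinates that are not grid values. Then $t_Q\in\operatorname{Cr}(F)$ for a $J$-section $F$. The point $t_Q$ determines $Q$. Indeed, for $j\in J$ its $j$th coordinate lies in only one grid interval. For $j\notin J$ it is the right endpoint of the side of $Q$ if $\partial_jh(t_Q)>0$, and the left endpoint if $\partial_jh(t_Q)<0$. Therefore
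$$\sum_Q\Psi\big(\max_Qh\big)\le\sum_F\sum_{t\in\operatorname{Cr}(F)}\Psi(h(t)).\tag{5}$$

**One section.** Fix a $J$-section $F$ with $s=|J|\ge1$. The projection of the manifold $\{(t,g):t\in\operatorname{Cr}(F)\}$ to $g$-space is singular exactly where $\det\nabla_J^2h=0$. By Sard's theorem, almost surely all points of $\operatorname{Cr}(F)$ are nondegenerate. They are then nondegenerate zeros of the polynomials
$$\|W_\varepsilon\|^3\partial_jh=\langle g,\partial_jW_\varepsilon\rangle\|W_\varepsilon\|^2-\langle g,W_\varepsilon\rangle\langle W_\varepsilon,\partial_jW_\varepsilon\rangle,\qquad j\in J.$$
These have degree at most $3D_i$ in $t_i$, so $\#\operatorname{Cr}(F)\le s!\prod_{j\in J}3D_j$.

Conditionally on $\nabla_Jh(t)=0$, write $g=\gamma U(t)+g^\perp$. Here $\gamma=h(t)$ is standard Gaussian and independent of $g^\perp$. For fixed $g^\perp$, the Hessian determinant is a polynomial $P(\gamma)$ of degree at most $s$. Cauchy–Schwarz and hypercontractivity give
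$$\mathbb E\,\Psi(\gamma)|P(\gamma)|\le2^{1/4}3^s\,\mathbb E|P(\gamma)|.$$
Applying the Kac–Rice formula with $\chi=\Psi$ and with $\chi=1$, we obtain
$$\mathbb E\sum_{t\in\operatorname{Cr}(F)}\Psi(h(t))\le2^{1/4}3^s\,\mathbb E\,\#\operatorname{Cr}(F)\le2^{1/4}s!\prod_{j\in J}9D_j.\tag{6}$$
This also holds for $J=\emptyset$, since $\mathbb E\Psi(\gamma)\le2^{1/4}$.

**Summation.** Average (4) over the cells and use (5) and (6):
$$\mathbb Ee^{\pi S_\varepsilon^2/16}\le2^{5/4}\prod_j\Big(1+\frac1{n_j}\Big)\sum_J|J|!\prod_{j\in J}\frac{9D_j}{n_j}\le2^{5/4}e^{1/18}\sum_{s\ge0}\Big(\sum_j\frac{9D_j}{n_j}\Big)^s<6.$$
Fatou's lemma as $\varepsilon\to0$ finishes the proof. ∎

### B.3 Proof of Theorem 1

Say that a polynomial map $W:\mathbb R^{N\times2l}\to\mathbb R^{2l}$ has *order $q$* if, for each $j$, it has total degree at most $q$ in the entries of the two columns belonging to $\xi_j$.

**Proposition 4.** *Let $\|v\|=1$, $V_v<\infty$, $|\langle v,x_i\rangle|\le r_v$ for all $i$, and $X=\langle v,x\rangle>0$. Let $W$ have order $q\ge1$, and let $\Lambda,u\ge1$. On an enlarged probability space there is a matrix $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|\le\sqrt Ne^{-\Lambda}$ such that, with probability at least $1-e^{-u}$,*
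$$|\langle W(\tilde\Phi),\phi(x)\rangle|\le C\|W(\tilde\Phi)\|\sqrt{u\Big(\frac1l+\frac{q(r_v+V_v\Lambda)}X\Big)}.$$

*Proof.* **Uniform pieces.** Write $\xi_j=\zeta_j+s_jv$ with $\zeta_j\perp v$. Independently for each $j$, draw $H_j$ uniformly from $(0,p(\xi_j))$. Let $I_j$ be the component of $\{s:p(\zeta_j+sv)>H_j\}$ containing $s_j$, and let $\ell_j$ be its length, which is almost surely finite. The point $(\xi_j,H_j)$ is uniform under the graph of $p$. Hence $s_j$ is uniform on $I_j$ given $(\zeta_j,H_j,I_j)$, and $\mathbb E\ell_j^{-1}=V_v$.

**Polynomial features.** Let $T_j=\lceil4r_v\ell_j+\Lambda\rceil$. Replace $s\mapsto e^{\mathrm i\langle\zeta_j+sv,x_i\rangle}$ by its Taylor polynomial of degree $T_j-1$ at the midpoint of $I_j$. On $I_j$, the error is at most
$$(r_v\ell_j/2)^{T_j}/T_j!\le(e/8)^{T_j}\le e^{-\Lambda}.$$
The real and imaginary parts at $s_j$, divided by $\sqrt l$, define $\tilde\Phi$. Then $\|\tilde\Phi-\Phi\|_F\le\sqrt Ne^{-\Lambda}$, and $W(\tilde\Phi)$ has degree at most $D_j=qT_j$ in $s_j$.

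**Good indices.** Put
$$n_j=\Big\lfloor\frac{\ell_jX}{2\pi}\Big\rfloor,\qquad\epsilon_j=\frac{4\pi D_j}{\ell_jX},\qquad\epsilon=\frac{16\pi q(r_v+V_v\Lambda)}X.$$
Then $\mathbb E\epsilon_j\le\epsilon$. Let $I_j'$ be the initial part of $I_j$ of length $2\pi n_j/X$. The conditional probability that $s_j\notin I_j'$ is at most $2\pi/(\ell_jX)\le\epsilon_j$.

Call $j$ *good* if $s_j\in I_j'$ and $\epsilon_j\le1/(36u)$. A good index has $n_j\ge\ell_jX/(4\pi)$, so $D_j/n_j\le\epsilon_j$. Let $Z_j=36u\epsilon_j$ for good $j$ and $Z_j=1$ otherwise. These variables are independent, lie in $[0,1]$, and have mean at most $37u\epsilon$. By (3), outside an event of probability $e^{-2u}$,
$$Z:=\sum_jZ_j\le74u(1+l\epsilon).\tag{7}$$

**Blocks.** Condition on all $(\zeta_j,H_j,I_j)$ and on the set of good indices. The $s_j$ remain independent, and the good ones are uniform on $I_j'$. Group the good indices greedily, closing a block when its sum of $\epsilon_j$ reaches $1/36$. Every block has sum at most $1/18$. There are $M\le1+Z/u$ blocks and at most $Z$ indices that are not good.

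Put $\sigma=\sqrt l\,\phi(x)$ and $W=W(\tilde\Phi)$. For a block $\mathcal B$, let $S_{\mathcal B}=\langle W_{\mathcal B},\sigma_{\mathcal B}\rangle/\|W_{\mathcal B}\|$, where the subscript selects the coordinate pairs in $\mathcal B$. Fix the variables outside $\mathcal B$ and rescale each $I_j'$ to $[0,1]$. Lemma 1 gives $\mathbb Ee^{\pi S_{\mathcal B}^2/16}\le6$.

If $M\ge1$, convexity gives the same bound with $M^{-1}\sum_{\mathcal B}S_{\mathcal B}^2$ in place of $S_{\mathcal B}^2$. By Markov's inequality, $\sum_{\mathcal B}S_{\mathcal B}^2\le20Mu$ outside an event of probability $e^{-2u}$. Cauchy–Schwarz over the blocks and the remaining indices then yields
$$\langle W,\sigma\rangle^2\le\|W\|^2\Big(Z+\sum_{\mathcal B}S_{\mathcal B}^2\Big)\le\|W\|^2(21Z+20u).$$
Now use (7) and $2e^{-2u}\le e^{-u}$. ∎

We prove Theorem 1 together with Corollary 1(a). Ridge regression is the case $B=I$, $\mu=\lambda$, in which $\mathcal E$ always occurs.

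**Centering.** Translating all inputs and the query multiplies $\phi$ and $w$ by the same orthogonal matrix. This preserves the prediction, $\|w\|$ and $\mathcal E$. For a fixed query, put the origin at its nearest input and let $v=x/\|x\|$. Then $\|x_i\|\le r$ and $X=\|x\|=d_{\mathcal D}(x)$. For the directional form, put the origin at $c$ instead.

**Stability.** Let $\varepsilon=\eta/(24(1+N/\mu)^2)$, and suppose that $\|\tilde\Phi-\Phi\|\le\sqrt N\varepsilon$. Define $\tilde A$ and $\tilde w$ from $\tilde\Phi$. Since $\|\Phi\|\le\sqrt N$, we have $\|\tilde A-A\|\le6N\varepsilon\le\mu/2$. On $\mathcal E$ we also have $\|w\|\le N\|y\|_\infty/\mu$. Thus
$$\|\tilde w-w\|=\big\|\tilde A^{-1}\big((\tilde\Phi-\Phi)^\top y-(\tilde A-A)w\big)\big\|\le\Big(\frac{2N}\mu+\frac{12N^2}{\mu^2}\Big)\varepsilon\|y\|_\infty\le\frac\eta2\|y\|_\infty.$$
In any bound $|\langle\tilde w,\phi(x)\rangle|\le\theta\|\tilde w\|$ we may assume $\theta\le1$. Such a bound therefore implies
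$$|\hat f_l(x)|\le\theta\|w\|+2\|\tilde w-w\|\le\theta\|w\|+\eta\|y\|_\infty.\tag{8}$$

**Part (i) with the profile in (iii).** Let $W(\Phi)=\operatorname{adj}(A)\Phi^\top y$. By Cramer's rule, each coordinate of $W$ is the determinant of $A$ with one column replaced by $\Phi^\top y$. Mark the two rows and the two columns of this matrix that belong to $\xi_j$. The degree of an entry in the $j$th column pair of $\Phi$ is at most the number of marks on its row and column. So $W$ has order $4$.

On $\mathcal E$, the vector $\tilde w$ is a multiple of $W(\tilde\Phi)$. Apply Proposition 4 with $\Lambda=\log(1/\varepsilon)\le5L$, and then (8).

**Part (i) for a general kernel.** Partition frequency space into cubes $Q$ of diameter $\varepsilon/(1+r)$. Form $\tilde\Phi$ by moving each $\xi_j$ to the center of its cube $Q_j$. Then $\|\tilde\Phi-\Phi\|\le\sqrt N\varepsilon$. For $\nu(Q)>0$, define
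$$b_Q(z)=\big|\mathbb E[e^{\mathrm i\xi^\top z}\mid\xi\in Q]\big|,\qquad\psi_0(t)=\sup_{\|z\|\ge t}\sum_Q\nu(Q)b_Q(z)^2.$$
Trigonometric polynomials are dense in $L^1(\nu)$. So the Fourier transform of $\mathbf 1_Q\nu$ is a uniform limit of linear combinations of translates of $\kappa$, and it vanishes at infinity (a classical fact). Dominated convergence gives $\psi_0(t)\to0$.

Given the cubes, $\tilde w$ is fixed and the frequencies are independent. By Hoeffding's inequality, outside an event of probability $2e^{-3u}\le e^{-2u}$,
$$\sqrt l\,|\langle\tilde w,\phi(x)\rangle|\le\|\tilde w\|\Big[\Big(\sum_jb_{Q_j}(x)^2\Big)^{1/2}+\sqrt{6u}\Big].$$
By (3), the sum is at most $2l\psi_0(\|x\|)+2u$ outside another event of probability $e^{-2u}$. With (8), this proves (i) for any $\psi\ge\psi_0$.

**Part (ii).** If $l^{-1}\sum_j\|\xi_j\|^2\le\Xi^2$, then $\phi$ is $\Xi$-Lipschitz, and at least half the frequencies have norm at most $2\Xi$. This event has probability at least $1/2$, so $\nu(\|\xi\|\le2\Xi)\ge1/4$. Since $\kappa\to0$, the measure $\nu$ has no atom at $0$. Hence $\Xi\ge\Xi_0$ for some $\Xi_0>0$ depending only on $k$.

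For a general kernel, take $\psi(t)=\psi_0(t)+1/(\Xi_0t)$. If $V<\infty$, the one-dimensional marginals of $p$ are bounded by $V$, so $\Xi\ge1/(16V)$. With either profile, $1/(\Xi t)\le16\psi(t)$.

For each $n\ge0$, cover the ball of radius $2^n/\Xi$ about $x_1$ by at most $(1+4^{n+1})^d$ closed balls of diameter $2^{-n}/\Xi$. In each small ball choose a point maximizing $d_{\mathcal D}$. Apply (i) at these points with
$$u_n=d\log(1+4^{n+1})+\log(2^{n+2}/\delta).$$
Including failure of the Lipschitz bound, the total failure probability is at most $\delta$.

Given $x$, take the least $n$ with $\Xi\|x-x_1\|\le2^n$. Let $x'$ be the chosen point of a small ball containing $x$. Then $u_n\le Cu$ and $\psi(d_{\mathcal D}(x'))\le\psi(d_{\mathcal D}(x))$. Moreover,
$$|\hat f_l(x)-\hat f_l(x')|\le2^{-n/2}\|w\|\le\|w\|\big(\Xi\,d_{\mathcal D}(x)\big)^{-1/2}\le4\|w\|\sqrt{\psi(d_{\mathcal D}(x))}.$$
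This proves (ii). ∎

### B.4 Proof of Corollary 1

Part (a) was proved above. In (b), the weights are
$$w(\Phi)=aG(a\Phi^\top\Phi)\Phi^\top y,\qquad G(z)=\sum_{n<T}(1-z)^n.$$
Center the data as before, and put $q=\lceil10L\rceil$ and $\varepsilon=e^{-4L}$.

**Rational approximation.** If $q>T$, let $G_q=G$. Otherwise put
$$c_n=\binom{T+n-1}n,\qquad P_q(z)=\sum_{n\le q}c_nz^n,\qquad G_q(z)=\frac{1-1/P_q(z)}z.$$
Since $P_\infty(z)=(1-z)^{-T}$, for $0<z<1$ we have
$$0\le G(z)-G_q(z)=\frac{\sum_{n\ge q}c_{n+1}z^n}{P_q(z)P_\infty(z)}.$$
For $n\ge q$, the coefficient of $z^n$ in the denominator is $\sum_{i\le q}c_ic_{n-i}$. The ratios $c_{i+1}/c_i$ are non-increasing, so $c_{n+1}/\sum_{i\le q}c_ic_{n-i}$ is largest at $n=q$. On $[0,1]$ this gives
$$|G-G_q|\le\frac{c_{q+1}}{\binom{2T+q-1}q}=\frac{T+q}{q+1}\prod_{i=0}^{q-1}\frac{T+i}{2T+i}\le T(2/3)^q\le T\varepsilon.$$

**Order.** In both cases, $G_q$ has a numerator of degree less than $q$ and a denominator of degree at most $q$. The denominator equals $1$ at $0$ and is positive on $[0,\infty)$. A companion matrix $M$ therefore gives $G_q(z)=c^\top(I_q-zM)^{-1}b$, with $\det(I_q-zM)$ equal to that denominator. Hence
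$$G_q(a\Phi^\top\Phi)\Phi^\top y=(c^\top\otimes I)(I-aM\otimes\Phi^\top\Phi)^{-1}(b\otimes\Phi^\top y).$$
Each frequency marks $2q$ rows and $2q$ columns of this linear system. By Cramer's rule, the displayed vector is a scalar multiple of a polynomial map of order $4q$.

**Stability.** Take $\tilde\Phi$ from Proposition 4 with $\Lambda=4L$, and set
$$\Phi'=\frac{\tilde\Phi}{1+\sqrt{aN}\varepsilon},\qquad\tilde w=aG_q(a\Phi'^\top\Phi')\Phi'^\top y.$$
The deterministic rescaling preserves the order. On $\mathcal E$, we have $a\|\Phi'\|^2\le1$ and $\|\Phi'-\Phi\|\le2\sqrt N\varepsilon$. By telescoping, replacing $\Phi$ with $\Phi'$ changes $(I-a\Phi^\top\Phi)^n\Phi^\top$ by at most $(2n+1)\|\Phi'-\Phi\|$. Consequently,
$$\|\tilde w-w\|\le\big(2aNT^2+\sqrt{aN}\,T\big)\varepsilon\|y\|_\infty\le\tfrac\eta2\|y\|_\infty.$$
Proposition 4 and (8) give the pointwise bound. The covering argument for (ii) is unchanged. ∎

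### B.5 Proof of Proposition 1

Let $x=-1$, $A=\mathbf K+I$ and $\alpha=A^{-1}y$. Then $0\preceq\mathbf K\preceq2I$ and $\|\alpha\|\le1$. Let $Z_j\in\mathbb R^{N\times2}$ have rows $(\cos i\xi_j,\sin i\xi_j)$ for $1\le i\le N$. Put
$$\sigma_j=(\cos x\xi_j,\sin x\xi_j)^\top,\qquad g_j=Z_j\sigma_j,\qquad E_j=Z_jZ_j^\top-\mathbf K.$$
Both $g_j$ and $E_j$ are centered. Also $\|Z_j\|^2\le N$, $\mathbb Eg_jg_j^\top\preceq2I$ and $\mathbb EE_j^2\preceq2NI$.

Use bars for averages over $j$. With $\hat\alpha=(A+\bar E)^{-1}y$ and $Y=\bar EA^{-1}\bar g$,
$$\hat f_l(x)=\bar g^\top\hat\alpha=\bar g^\top\alpha-Y^\top\alpha-Y^\top(\hat\alpha-\alpha).\tag{9}$$
Fix $M$ and let $N\to\infty$ with $l=MN$. The first term has second moment at most $2/l\to0$. Since $A+\bar E\succeq I$, we also have $\mathbb E\|\hat\alpha-\alpha\|^2\le\mathbb E\|\bar E\alpha\|^2\le2/M$.

**Second moments.** With $h_j=Z_j(Z_j^\top A^{-1}Z_j)\sigma_j$, split
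$$Y=\frac1{l^2}\sum_{i\ne j}E_iA^{-1}g_j+\frac{\bar h}l-\frac{\mathbf KA^{-1}\bar g}l=:Y_1+Y_2+Y_3.$$
Terms of $Y_1$ with different unordered index pairs are uncorrelated. So $\mathbb E\|Y_1\|^2\le4/M^2$ and $\mathbb E(\alpha^\top Y_1)^2\le8N/l^2$.

Next, $\mathbb Eh_1h_1^\top\preceq N^2\mathbf K$. This gives $\mathbb E\|Y_2\|^2\le2N^2/l^2+N^3/l^3\le3/M^2$ and $\operatorname{Var}(\alpha^\top Y_2)\le2N^2/l^3$. Finally, $\|Y_3\|\le\sqrt N/l$. Therefore
$$Y^\top\alpha=\frac{\mathbb E\,\alpha^\top h_1}{MN}+o_{\mathbb P}(1),\qquad\mathbb E|Y^\top(\hat\alpha-\alpha)|\le8M^{-3/2}.\tag{10}$$

**The mean.** Apart from bounded errors in the first and last rows, $AZ_1=(2+\cos\xi_1)Z_1$. Hence $Z_1^\top A^{-1}Z_1/N\to I_2/(2(2+\cos\xi_1))$, boundedly and almost surely.

Let $\varrho=\sqrt3-2$. The vector $(-2\varrho^i)_{i\le N}$ solves $A\alpha=y$ up to an exponentially small error in the last row, so its $\ell^1$ distance from $\alpha$ tends to $0$. For $n\ge1$,
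$$\mathbb E\frac{\cos n\xi}{2+\cos\xi}=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos n\xi}{2+\cos\xi}\,d\xi=-\frac{\varrho^n}{\sqrt3}.$$
The $i$th entry of $Z_1\sigma_1$ is $\cos((i+1)\xi_1)$. It follows that
$$\frac{\mathbb E\,\alpha^\top h_1}N\to\frac1{\sqrt3}\sum_{i\ge1}\varrho^{2i+1}=:-c_0<0.$$
Choose $M$ large. By (9), (10) and Markov's inequality, $\hat f_l(x)\ge c_0/(2M)$ with probability at least $0.9$ for all large $N$. ∎

### B.6 Proof of Theorem 2

**Construction.** Let $n=Ml$ and write $\xi_j=(t_j,\zeta_j)\in\mathbb R\times\mathbb R^n$. The coordinates are independent copies of a variable $\zeta$ that is standard Gaussian or uniform on $[-1,1]$. For a small $\epsilon>0$, put
$$a_1^2=\mathbb E\sin^2(\epsilon\zeta),\quad a_2^2=\operatorname{Var}\cos(\epsilon\zeta),\quad\alpha=\frac1{2R},\quad\tau=\sinh\alpha,\quad\lambda=4Ma_1^2\tau^2.$$
The inputs are $(\pm s,\pm\epsilon\mathbf e_i)$ for $i\le n$. The two points $(\pm s,\epsilon\mathbf e_1)$ have label $y_0=Ma_1\sqrt l$, the two points $(\pm s,-\epsilon\mathbf e_1)$ have label $-y_0$, and all other labels are $0$. We divide the labels by $y_0$ at the end. The query is $x=(Rs,\mathbf e_1)$, so $r/d_{\mathcal D}(x)\to2/(R-1)$ as $s\to\infty$.

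The weights and the prediction depend on $t_j$ only through $\theta_j=st_j\bmod2\pi$. As $s\to\infty$, its law tends to uniform in total variation. It therefore suffices to take the $\theta_j$ uniform and prove the claim with probability tending to $1$ as $l\to\infty$.

**Normal equations.** The inputs are symmetric about the origin and the labels are odd, so all cosine weights vanish. Let $b$ be the vector of sine weights. Define
$$\mathsf C_{ij}=\cos(\epsilon\zeta_{ji}),\quad\mathsf S_{ij}=\sin(\epsilon\zeta_{ji}),\quad\Sigma=\operatorname{diag}(\sin\theta_j),\quad\Gamma=\operatorname{diag}(\cos\theta_j).$$
Summing over the four choices of sign, the objective is
$$\frac4l\Big(\|\mathsf C\Sigma b\|^2+\|\mathsf S\Gamma b-\sqrt l\,y_0\mathbf e_1\|^2\Big)+\lambda\|b\|^2.$$
Its minimizer satisfies
$$(H^\top H+G+\tau^2I)b=\Gamma z,\qquad H=\frac{\mathsf C\Sigma}{a_1\sqrt n},\quad G=\frac{\Gamma\mathsf S^\top\mathsf S\Gamma}{a_1^2n},\quad z_j=\frac{\sin(\epsilon\zeta_{j1})}{a_1}.$$

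**Approximate solution.** Let $F(\theta)=\cos\theta/(\cos^2\theta+\tau^2)$ and $b_j^0=z_jF(\theta_j)$. Let $b^1$ be the projection of $b^0$ orthogonal to $(\sin\theta_j)_j$. By the law of large numbers, $\|b^0\|^2/l\to\mathbb EF^2$ and $\|b^1-b^0\|=o_{\mathbb P}(\sqrt l)$.

All entries of $\mathbb E\mathsf C$ are equal, so $(\mathbb E\mathsf C)\Sigma b^1=0$. The Bai–Yin theorem, applied to $\mathsf C-\mathbb E\mathsf C$ and to $\mathsf S$, gives
$$\|Hb^1\|\le\big(2a_2/a_1+o_{\mathbb P}(1)\big)\|b^0\|,\qquad\|G-\Gamma^2\|\le3M^{-1/2}+o_{\mathbb P}(1).$$
The difference $\Delta=b-b^1$ satisfies
$$(H^\top H+G+\tau^2I)\Delta=\rho-H^\top Hb^1,\qquad\rho=(\Gamma^2+\tau^2I)(b^0-b^1)-(G-\Gamma^2)b^1.$$
Taking the inner product with $\Delta$ and using $G\succeq0$ yields $\tau^2\|\Delta\|^2\le\|\rho\|\|\Delta\|+\|Hb^1\|^2/4$. Thus
$$\|b-b^0\|\le\Big(\frac3{\tau^2\sqrt M}+\frac{a_2}{a_1\tau}+o_{\mathbb P}(1)\Big)\|b^0\|.\tag{11}$$
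Since $a_2/a_1\to0$ as $\epsilon\to0$, we can choose $\epsilon$ small and $M$ large so that the factor in (11) is below $0.04/\sqrt R$ with probability tending to $1$.

**The echo.** Summing a geometric series shows that
$$F(\theta)=\frac2{\cosh\alpha}\sum_{i\ge0}(-1)^ie^{-(2i+1)\alpha}\cos((2i+1)\theta).$$
Since $R\equiv1\pmod4$, we obtain
$$\mathbb E[F(\theta)\cos R\theta]=\frac{e^{-1/2}}{\cosh\alpha},\qquad\mathbb EF^2=\frac1{\cosh^2\alpha\,\sinh2\alpha}.$$
By symmetry, $\mathbb E[z_1\cos\zeta_{11}]=0$. The law of large numbers now gives
$$\frac1{\sqrt l\,\|b^0\|}\sum_jb_j^0\sin(R\theta_j+\zeta_{j1})\to\mathbb E[z_1\sin\zeta_{11}]\,e^{-1/2}\sqrt{\sinh(1/R)}.$$
As $\epsilon\to0$, the first factor tends to $e^{-1/2}$ in the Gaussian case and to $\sqrt3(\sin1-\cos1)$ in the Sinc case. Both exceed $1/2$, so the displayed limit exceeds $0.3/\sqrt R$ for small $\epsilon$. With (11), this gives
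$$\hat f_l(x)\ge\frac{0.26\,\|b^0\|}{\sqrt R}\ge\frac{\|b\|}{4\sqrt R}$$
with probability tending to $1$. After the labels are divided by $y_0$, we also have $\|w\|\ge\sqrt{\mathbb EF^2}/(2Ma_1)$ with probability tending to $1$. This supplies the constant $c$. ∎

### B.7 Proofs of Propositions 2 and 3

**Proposition 2.** For $z\in\mathbb R^d$ and a nonzero integer $n$, we have $\mathbb Ee^{\mathrm i\xi^\top z}e^{\mathrm in\xi^\top x}=\kappa(z+nx)\to0$ as $\|x\|\to\infty$. So the frequencies and the phases $\xi_j^\top x\bmod2\pi$ converge jointly in law, with the phases becoming independent, uniform and independent of the frequencies.

The weights are continuous in the frequencies. Hence $\sqrt l\,\hat f_l(x)/\|w\|$ converges in law to a variable $S$ with $\mathbb ES^2=1/2$ and $\mathbb ES^4\le3/4$. The Paley–Zygmund inequality gives $\mathbb P(S^2>1/4)\ge1/12$, and the portmanteau theorem finishes the proof. ∎

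**Proposition 3.** Let $n=6X$ and $h=1/(6R)$. Take $x_i=ih$ and $y_i=k(X,x_i)$ for $0\le i\le n$, so that $\|y\|_\infty\le1$. Let $\lambda=(6R)^{-2n}/100$. Expand
$$e^{\mathrm i\xi X}=\sum_{j=0}^{Rn}\binom{Rn}j(e^{\mathrm i\xi h}-1)^j.$$
For $|\xi|\le1$, the terms with $j>n$ contribute at most $\sum_{j>n}X^j/j!\le\sum_{j\ge7}(e/6)^j<0.01$. The remaining terms form a sum $\sum_i\alpha_ie^{\mathrm i\xi x_i}$ with real coefficients and $\|\alpha\|_1\le(2eR)^n\le(6R)^n$. Therefore
$$f^\star(X)=y^\top(\mathbf K+\lambda I)^{-1}y=1-\min_\alpha\Big\{\mathbb E\Big|e^{\mathrm i\xi X}-\sum_i\alpha_ie^{\mathrm i\xi x_i}\Big|^2+\lambda\|\alpha\|^2\Big\}\ge0.98.$$
Moreover, $\|f^\star\|_{\mathcal H_k}^2\le y^\top(\mathbf K+\lambda I)^{-1}y\le1$. As $l\to\infty$, the strong law of large numbers gives $\hat f_l(X)\to f^\star(X)$ and $\|w\|\to\|f^\star\|_{\mathcal H_k}$, which proves the claim. ∎
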